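# The Gap to the Best Static Expert, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of $\ell$ bits under absolute loss against $n$ binary experts whose advice is known in advance. For all $2\le n\le 2^\ell$, we determine the minimax gap to the best expert with an additive error $O(\sqrt{\ln n/\ell}\,\ln^2(\ell/\ln n))$. This error is always bounded, and it tends to zero when $\ln n=o(\ell)$. The main term is an explicit binomial sum multiplied by a Gaussian extremal constant that depends only on $n$.

**Key words.** Online prediction, expert advice, minimax regret, Gaussian maxima.

## 1 Introduction

In *online prediction using expert advice*, a predictor guesses the terms of a sequence $\sigma\in\{0,1\}^\ell$ one at a time. It competes with $n$ experts, whose sequences of predictions form a list $\Gamma=(\gamma_1,\dots,\gamma_n)$. We work in the model of the main theorem of Chen and Ding [3].

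**Assumption 1.1** *Each expert predicts $0$ or $1$, and the predictor may predict any number in $[0,1]$. The predictor is told $\ell$ and all of $\Gamma$ before the first round, and is told $\sigma_j$ at the end of round $j$.*

A sequence $x$ of predictions has loss $\|x-\sigma\|_1$. If a strategy $\mathcal A$ produces the sequence $x_{\mathcal A}(\sigma,\Gamma)$, its worst gap and the minimax gap are

$$G_{\mathcal A}(n,\ell)=\sup_{\sigma,\Gamma}\Big(\|x_{\mathcal A}(\sigma,\Gamma)-\sigma\|_1-\min_i\|\gamma_i-\sigma\|_1\Big),\qquad V(n,\ell)=\inf_{\mathcal A}G_{\mathcal A}(n,\ell).$$

It is classical that $V(n,\ell)\le\sqrt{(\ell/2)\ln n}$, and that the ratio of the two sides tends to $1$ if first $\ell$ and then $n$ tends to infinity [1, 2]. The lower bound comes from experts who toss independent fair coins. They give

$$V(n,\ell)\ge G(n,\ell):=\frac\ell2-\sum_{i=1}^{\ell}\Bigg(2^{-\ell}\sum_{j=i}^{\ell}\binom\ell j\Bigg)^{n}.\tag{1.1}$$

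Chen and Ding [3] estimated $G(n,\ell)$ from below, with leading term $\sqrt{(1-\epsilon)(\ell/2)\ln n}$, when $\ell$ is at least of order $n^{1-\epsilon}(\ln n)^{5/2}$. They also asked for the value of $V(n,n)$. Orabona and Pál [10] obtained a lower estimate of $G(n,\ell)$ with the right leading constant for $\ell\ge7$ and $2\le n\le e^{\ell/3}$. These results locate $V$ only to first order. For $n=\ell$, for example, they leave an additive uncertainty that tends to infinity.

We locate $V$ up to a bounded, and usually vanishing, additive error. Write $M(y)=\max_i y_i$, and let $\mu_n$ be the expected maximum of $n$ independent standard normal variables. Let $\mathcal C_n$ be the convex hull of the matrices $vv^{\mathsf T}$ with $v\in\{-1,1\}^n$, and put

$$\kappa_n=\max\{E[M(Z)]:Z\sim N(0,\Sigma),\ \Sigma\in\mathcal C_n\},\qquad c_n=\kappa_n/\mu_n.$$

The identity matrix lies in $\mathcal C_n$, so $c_n\ge1$.

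**Theorem 1.1** *There is an absolute constant $C$ such that, under Assumption 1.1, for all integers $n,\ell$ with $2\le n\le2^\ell$,*

$$\big|V(n,\ell)-c_nG(n,\ell)\big|\le C\sqrt{\frac{\ln n}{\ell}}\ \ln^2\frac{\ell}{\ln n}.\tag{1.2}$$

**Corollary 1.1** *Under Assumption 1.1, the difference $V(n,\ell)-c_nG(n,\ell)$ is bounded over the range $2\le n\le 2^\ell$. It tends to $0$ whenever $(\ln n)/\ell\to0$.*

**Proof.** The function $\sqrt x\,\ln^2(1/x)$ is bounded on $(0,1)$ and tends to $0$ with $x$. ∎

**Further remarks on Theorem 1.1.**

(a) If $n\ge2^\ell$, then $V(n,\ell)=\ell/2$, because the experts can list every sequence. So the restriction on $n$ loses nothing.

(b) Mulgund [9, Corollary 2.7] recently proved that $E[M(Z)]\le\sqrt{n/(n-1)}\,\mu_n$ for every centered Gaussian vector $Z\in\mathbb R^n$ with variances at most $1$. On the other hand, let $v$ be uniform among the sign vectors with $\lceil n/2\rceil$ positive entries. The off-diagonal entries of $E[vv^{\mathsf T}]$ are $-1/(n-1)$ for even $n$ and $-1/n$ for odd $n$. Standard normal variables with common correlation $r$ have expected maximum $\sqrt{1-r}\,\mu_n$. Hence

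$$c_n=\sqrt{\tfrac n{n-1}}\quad(n\text{ even}),\qquad \sqrt{\tfrac{n+1}n}\le c_n\le\sqrt{\tfrac n{n-1}}\quad(n\text{ odd}).\tag{1.3}$$

Such balanced vectors were used for lower bounds by Kobzar, Kohn and Wang [6], with an additive error that grows with $n$. We use Mulgund's theorem only in (1.3) and Corollary 1.2.

(c) Since $c_n>1$, for each fixed $n$ the lower bound in (1.2) exceeds $G(n,\ell)$ by an amount that tends to infinity with $\ell$. It therefore exceeds every bound derived from (1.1) in the same way. The upper bound shows that no further improvement is possible beyond the error term. We have not optimized $C$, and for small parameters (1.1) may be the better lower bound.

(d) The error term cannot be replaced by $o(\sqrt{\ln n/\ell})$ throughout the range. Let $S_m$ be a sum of $m$ independent random signs. Lemma 2.1 gives $2V(2,\ell)=E|S_\ell|$ and $4G(2,\ell)=E|S_{2\ell}|$. For odd $\ell$, it follows that $V(2,\ell+1)=V(2,\ell)$, whereas $G(2,\ell+1)-G(2,\ell)=P(S_{2\ell}=0)/4$ has order $\ell^{-1/2}$.

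(e) When $\ln n$ is proportional to $\ell$, a bounded error already follows from the standard comparison of random coding with sphere covering (see [7]). The new content concerns $(\ln n)/\ell\to0$, where that comparison leaves an unbounded gap.

When $n$ is moderate, the binomial sum can be eliminated.

**Theorem 1.2** *There is an absolute constant $C$ such that, under Assumption 1.1, for all $n,\ell\ge2$,*

$$\Big|V(n,\ell)-\frac{\kappa_n}2\sqrt\ell\,\Big|\le C\sqrt{\frac{\ln n}\ell}\ \ln(n\ell)\ln\ell.$$

Together with (1.3), this answers the question about $V(n,n)$ up to a vanishing term.

**Corollary 1.2** *Under Assumption 1.1, $V(n,n)=\frac12\mu_n\sqrt n+O\big((\ln n)^{5/2}/\sqrt n\big)$.*

The proofs interpolate between random signs and normal variables. Earlier comparisons of this kind are due to Talagrand [15] and Sharma [12]. Gaussian approximations over rectangles for arbitrary covariance, with rates close to $\ell^{-1/2}$, were obtained recently in [4, 8]. After rescaling by $\sqrt\ell$, such a rate does not give a vanishing error. We show instead that the cost of the interpolation is absorbed by a little independent noise, which can be simulated by a few extra rounds.

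**Remaining questions.** We do not have a closed form for $c_n$ for general odd $n$, and we do not know whether the squared logarithm in (1.2) is needed. Our lower bounds remain valid when the advice is revealed round by round, but we claim no upper bound for that game.

Section 2 collects the tools. Section 3 develops the interpolation and proves Theorem 1.2. Section 4 proves Theorem 1.1.

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\phi,\Phi$ for the standard normal density and distribution function. The vector $\varepsilon$ consists of independent random signs, $g$ and $\xi$ are standard Gaussian vectors, and $\mathbf S_m$ is a vector of independent copies of $S_m$. These vectors are mutually independent. We use Prékopa's theorem [11]: every marginal of a log-concave function is log-concave.

The formula for $V$ in the first lemma goes back to Cover [5] and to [1].

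**Lemma 2.1** *We have*

$$2V(n,\ell)=\max_{B\in\{-1,1\}^{n\times\ell}}E[M(B\varepsilon)],\qquad 2G(n,\ell)=E[M(\mathbf S_\ell)].$$

*Moreover, $G\le V\le\sqrt{(\ell/2)\ln n}$ and $\kappa_n\le\sqrt{2\ln n}$. Replacing $\ell$ by $\ell+m$ increases each of $V$ and $G$ by at most $m\sqrt{\ln n/\ell}$.*

**Proof.** Fix $\Gamma$, let $B$ have rows $2\gamma_i-\mathbf 1$, and let $\varepsilon=2\sigma-\mathbf 1$ be uniform. The best expert has loss $(\ell-M(B\varepsilon))/2$. Let $f_j$ be the conditional expectation of this loss given $\sigma_1,\dots,\sigma_j$. Every strategy has expected loss $\ell/2$, so its worst gap is at least $\ell/2-f_0=E[M(B\varepsilon)]/2$.

Conversely, given the past, the two possible values $f_j^0,f_j^1$ of $f_j$ differ by at most $1$. The prediction $(1+f_j^0-f_j^1)/2$ has loss $1/2+f_j-f_{j-1}$. This strategy has gap exactly $\ell/2-f_0$.

The sum in (1.1) is the expected minimum of $n$ independent binomial variables, which gives the formula for $G$. Averaging over $B$ gives $G\le V$. The bounds on $V$ and $\kappa_n$ are the usual maximal inequality for sub-Gaussian variables.

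Finally, a sum of $\ell+m$ vectors equals $1+m/\ell$ times the average of its subsums with $\ell$ terms. Since $M$ is convex and positively homogeneous, $V$ and $G$ grow by a factor of at most $1+m/\ell$. ∎

**Lemma 2.2** *For $0\le x\le m$, we have $P(S_m\ge x)\ge ce^{-Cx^2/m}$.*

**Proof.** Stirling's formula gives $P(S_m=z)\ge cm^{-1/2}e^{-z^2/m}$ for every attainable $z$. If $x\le m/4$, sum over the at least $c\sqrt m$ attainable values in $[x,x+2\sqrt m]$. Otherwise use $P(S_m=m)=2^{-m}$. ∎

**Lemma 2.3** *There is a constant $C_1$ with the following property. Let $\rho\ge1$, $m\ge C_1\rho$, and $\eta=\sqrt\rho\,Z\,\mathbf 1\{|Z|\le\sqrt\rho\}$ with $Z$ standard normal. Then $E[\psi(\eta)]\le E[\psi(S_m)]$ for every convex $\psi$.*

**Proof.** Both variables are bounded and symmetric, and $|\eta|\le\rho$. It therefore suffices to treat $\psi(y)=(y-x)_+$ with $0\le x\le\rho$. We have $E(\eta-x)_+\le\sqrt\rho\,e^{-x^2/(2\rho)}$. If $C_1\ge4$, then $x+\sqrt m\le m$, and Lemma 2.2 gives

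$$E(S_m-x)_+\ge\sqrt m\,P(S_m\ge x+\sqrt m)\ge c\sqrt m\,e^{-Cx^2/m}.$$

This is the larger of the two bounds when $C_1$ is large. ∎

The next lemma bounds the error of the trapezoid rule using only data at the endpoints.

**Lemma 2.4** *Let $w=e^{-h}$, with $h$ smooth and convex on $[-1,1]$. Let $\epsilon$ be a random sign, and put $T(w)=E[w(\epsilon)]-\frac12\int_{-1}^1w$. Then*

*(i) $|T(w)|\le E\big[w(\epsilon)e^{2|h'(\epsilon)|}\big]$;*

*(ii) $|T(w)|\le E\big[w(\epsilon)\big(2h'(\epsilon)^2e^{2|h'(\epsilon)|}+\tfrac12\epsilon h'(\epsilon)\big)\big]$.*

**Proof.** Convexity gives $w(x)\le w(y)e^{2|h'(y)|}$ for $x\in[-1,1]$ and $y=\pm1$. This proves (i).

Integration by parts gives $T(w)=\frac14\int_{-1}^1(1-x^2)w''$. Also $|w''|\le(h'^2+h'')w=2h'^2w-w''$. Thus

$$|T(w)|\le\frac12\int_{-1}^1h'^2w+\frac12E[\epsilon h'(\epsilon)w(\epsilon)].$$

The function $|h'|$ is largest at an endpoint $y$. The first term on the right is at most $h'(y)^2e^{2|h'(y)|}w(y)$, and (ii) follows. ∎

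For the next two lemmas, let $Z\sim N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma\succeq\rho I$ and $\rho\ge1$. Let $p$ be its density. Put

$$u(y)=E[M(y+Z)],\qquad q_i=\partial_iu,\qquad W_{ik}=-\partial_i\partial_ku\quad(i\ne k).$$

Then $q_i(y)$ is the probability that coordinate $i$ of $y+Z$ is the largest. It is unchanged when a constant is added to all coordinates of $y$. Hence

$$\partial_iq_i=\sum_{k\ne i}W_{ik},\qquad z^{\mathsf T}(\nabla^2u)z=\sum_{i<k}W_{ik}(z_i-z_k)^2.\tag{2.1}$$

**Lemma 2.5** *The function $H=H_{ik}=-\ln W_{ik}$ is smooth, convex and positive. At every point $y$,*

*(i) $\nabla H^{\mathsf T}\Sigma\nabla H\le2H$;*

*(ii) $y\cdot\nabla H\le2H$;*

*(iii) $\|\nabla H\|_1\le4\sqrt{H/\rho}$.*

**Proof.** Differentiating the integral for $q_i$ gives

$$W_{ik}(y)=\int_{\mathcal K}p(x-y)\,dx,\qquad \mathcal K=\{x:x_i=x_k\ge x_r\text{ for all }r\},$$

where we integrate over the coordinates other than $x_k$. So $H$ is smooth, and it is convex by Prékopa's theorem. The integral is at most the maximum density of $Z_i-Z_k$, which is less than $1$. So $H>0$.

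Let $X$ be the random point of $\mathcal K$ with density proportional to $p(x-y)$. Then

$$\nabla H=\Sigma^{-1}(y-E[X]),\qquad\nabla^2H=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(X)\Sigma^{-1}\preceq\Sigma^{-1}.$$

Taylor's theorem gives $0\le H(y-\Sigma\nabla H)\le H(y)-\frac12\nabla H^{\mathsf T}\Sigma\nabla H$, which is (i).

The set $\mathcal K$ is a closed convex cone. If $z\in\mathcal K$, then $\mathcal K\subseteq\mathcal K-z$, so $W_{ik}(y+z)\ge W_{ik}(y)$. Consequently,

$$z\cdot\nabla H\le0\qquad(z\in\mathcal K).$$

Taking $z=E[X]=y-\Sigma\nabla H$ and using (i) proves (ii). Taking $z=\pm\mathbf 1$ shows that the partial derivatives of $H$ sum to zero. Taking $z=-e_r$ shows that $\partial_rH\ge0$ for $r\ne i,k$. Therefore

$$\|\nabla H\|_1\le2(|\partial_iH|+|\partial_kH|)\le2\sqrt2\,\|\nabla H\|_2,$$

and (iii) follows from (i). ∎

**Lemma 2.6** *If $1\le\Lambda\le\rho$, then*

$$\Psi:=\sum_{i<k}W_{ik}(1+H_{ik})e^{8\sqrt{H_{ik}/\rho}}\le C\Lambda\sum_{i<k}W_{ik}+Ce^{-\Lambda/10}\sum_i\sqrt{q_i}.$$

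**Proof.** A term with $H_{ik}\le\Lambda$ is at most $C\Lambda W_{ik}$. Any other term is at most $Ce^{-\Lambda/10}W_{ik}^{4/5}$, because $(1+x)e^{8\sqrt x-x/10}$ is bounded for $x\ge0$.

The normal variable $(\Sigma^{-1}Z)_k$ has variance at most $1$. By (2.1) and Hölder's inequality,

$$\sum_{i\ne k}W_{ik}=\partial_kq_k=E\big[(\Sigma^{-1}Z)_k\,\mathbf 1\{y_k+Z_k=M(y+Z)\}\big]\le Cq_k^{7/8}.$$

Relabel so that $q_1\ge q_2\ge\cdots$. Then $k\le1/q_k$, and for each fixed $k$,

$$\sum_{i=1}^{k-1}W_{ik}^{4/5}\le k^{1/5}\big(Cq_k^{7/8}\big)^{4/5}\le C\sqrt{q_k}.$$

Summing over $k$ completes the proof. ∎

Our last tool is an approximate one-sided form of Šidák's inequality [13]. Replacing symmetry by a condition on the barycenter is an idea of Szarek and Werner [14]. The truncated normal densities in the proof are also central in [9], which treats a common threshold.

**Lemma 2.7** *Let $Z$ be a centered Gaussian vector with unit variances, and let $\theta_i\ge\theta\ge2$ for all $i$. Then*

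$$P(Z_i\le\theta_i\text{ for all }i)\ge\exp\Big(-(1+Ce^{-\theta^2/4})\sum_i\Phi(-\theta_i)\Big).$$

**Proof.** By approximation, we may assume that the covariance $\Sigma$ is nonsingular. For a vector $t$ with all $t_i\ge\theta$, put

$$\Pi(t)=P(Z\le t),\qquad w=\nabla\ln\Pi(t),\qquad b=E[Z\mid Z\le t].$$

Gaussian integration by parts gives $b=-\Sigma w$. Hence $w\cdot b\le0$.

Let $R=\phi/\Phi$. Recall that $R$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and that $z+R(z)$ is increasing. Choose $z_i$ with $R(z_i)=w_i$. On $(-\infty,t_i]$, let $f$ be the density of $Z_i$ given $Z\le t$, and let $f^*(x)=\phi(x-t_i+z_i)/\Phi(z_i)$. Both densities equal $w_i$ at $t_i$, and $\ln(f/f^*)$ is concave by Prékopa's theorem. So $f-f^*$ changes sign at most once, from negative to positive. The mean of $f$ is therefore at least that of $f^*$, that is, $b_i\ge t_i-z_i-R(z_i)$. It follows that

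$$\sum_i\frac{w_i}{t_i}\le\sum_iw_i\Big(\frac1{t_i}-b_i\Big)\le\sum_iR(z_i)\Big(\frac1{t_i}+z_i+R(z_i)-t_i\Big).$$

Consider a positive term of the last sum, and drop its index. Since $1/t\le1/2$ and $R(t-1)\le R(1)<1/2$, positivity forces $z>t-1$. Hence

$$R(z)\le\frac{\phi(t)e^{-t(z-t)}}{\Phi(t-1)},\qquad\frac1t+z+R(z)-t\le\frac1t\,e^{t(z-t)+tR(t-1)}.$$

The product of these bounds is at most $(1+\delta)\phi(t)/t$, where $\delta=Ce^{-\theta^2/4}$.

Now set $t_i(x)=\sqrt{\theta_i^2+2x}$, so that $t_i'=1/t_i$. We have shown that

$$\frac d{dx}\ln\Pi(t(x))\le-(1+\delta)\frac d{dx}\sum_i\Phi(-t_i(x)).$$

Integrating over $x\in[0,\infty)$ proves the lemma. ∎

## 3 Proving Theorem 1.2

Call a matrix *$\ell$-admissible* if its entries lie in $[-1,1]$ and each row has squared length at most $\ell$. The number of columns is arbitrary.

Let $B$ be such a matrix with $d$ rows. Fix $f\in\mathbb R^d$ and $\beta\ge0$, and put $F=(\beta+g_0)f$, where $g_0$ is a further independent standard normal variable. The vector $F$ will be needed only in Section 4. Define

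$$Y=\sqrt{1-\tau}\,B\varepsilon+\sqrt\tau\,Bg+\sqrt\rho\,\xi+F,$$

$$U(\tau,\rho)=E[M(Y)],\qquad Q(\tau,\rho)=E\sum_i\sqrt{P(Y_i=M(Y)\mid\varepsilon)}.$$

**Lemma 3.1** *There is a constant $C_0$ such that, for $0<\tau<1$ and $\rho\ge\Lambda\ge1$,*

$$|\partial_\tau U|\le C_0\,\omega(\tau)\big(\Lambda\,\partial_\rho U+e^{-\Lambda/10}Q\big),\qquad\text{where }\ \omega(\tau)=\min\{1/\tau,\ell\}+\beta.$$

**Proof.** Put $a=\sqrt{1-\tau}$ and $y=aB\varepsilon+\beta f$. Use the notation of Lemmas 2.5 and 2.6 with $\Sigma=\tau BB^{\mathsf T}+\rho I+ff^{\mathsf T}$. Then $U=E[u(y)]$. The heat equation and (2.1) give $\partial_\rho U=E\sum_{i<k}W_{ik}(y)$. By Lemma 2.6, it is enough to prove that $|\partial_\tau U|\le C\omega(\tau)E[\Psi(y)]$.

If $v_j$ is column $j$ of $B$, then

$$\partial_\tau U=\frac12\sum_jE\Big[v_j^{\mathsf T}\nabla^2u(y)\,v_j-\frac{\varepsilon_j}a\,v_j\cdot\nabla u(y)\Big].$$

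Let $w_{ikj}(x)$ be the value of $W_{ik}(y)$ when $\varepsilon_j$ is replaced by $x\in[-1,1]$. Average term $j$ over $\varepsilon_j$, and apply the fundamental theorem of calculus to its second part. By (2.1), we obtain

$$\partial_\tau U=\frac12\sum_{i<k}\sum_j(B_{ij}-B_{kj})^2\,E[T(w_{ikj})].\tag{3.1}$$

Fix $i,k$, write $H=H_{ik}$, and put $h_j=a\,v_j\cdot\nabla H(y)$. This is the derivative of the convex function $-\ln w_{ikj}$ at $\varepsilon_j$. Lemma 2.5 gives

$$|h_j|\le4\sqrt{H/\rho},\qquad\sum_jh_j^2\le\frac{2H}\tau,\qquad\sum_j\varepsilon_jh_j=(y-\beta f)\cdot\nabla H\le2H+\beta\sqrt{2H}.$$

Since $\sum_j(B_{ij}-B_{kj})^2\le4\ell$, equation (3.1) and Lemma 2.4(i) yield $|\partial_\tau U|\le2\ell\,E[\Psi]$. Since $(B_{ij}-B_{kj})^2\le4$, equation (3.1) and Lemma 2.4(ii) yield

$$|\partial_\tau U|\le2\sum_{i<k}E\Big[W_{ik}\Big(\frac{4H_{ik}}\tau e^{8\sqrt{H_{ik}/\rho}}+H_{ik}+\frac\beta2\sqrt{2H_{ik}}\Big)\Big]\le C\Big(\frac1\tau+\beta\Big)E[\Psi].$$

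The smaller of these two estimates gives the claim. ∎

**Lemma 3.2** *Let $\Lambda\ge1$ and $1/\ell\le\tau_1\le1$. Put*

$$J=1+\ln(\ell\tau_1)+\beta\tau_1,\qquad\rho_1=\Lambda(1+C_0J),\qquad m=\lceil2C_1\rho_1\rceil.$$

*If $Q\le e^{\Lambda/20}$ on $[0,\tau_1]\times[\Lambda,2\rho_1]$, then*

$$E[M(B\varepsilon+F)]-CJe^{-\Lambda/20}\le U(\tau_1,\rho_1)\le E[M(B\varepsilon+F+\mathbf S_m)]+CJe^{-\Lambda/20}.$$

**Proof.** Let $\Omega(\tau)=C_0\Lambda\int_0^\tau\omega$, so that $\Omega(\tau_1)=C_0\Lambda J=\rho_1-\Lambda$. By Lemma 3.1,

$$\frac d{d\tau}U(\tau,\Lambda+\Omega(\tau))\ge-C_0\omega e^{-\Lambda/20},\qquad\frac d{d\tau}U(\tau,2\rho_1-\Omega(\tau))\le C_0\omega e^{-\Lambda/20}.$$

Jensen's inequality gives $U(0,\Lambda)\ge E[M(B\varepsilon+F)]$, so integrating the first inequality proves the lower bound. Since $U$ increases with $\rho$, integrating the second gives

$$U(\tau_1,\rho_1)\le U(0,2\rho_1)+C_0Je^{-\Lambda/20}.$$

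Now take $\tau=0$ and $\rho=2\rho_1$. Let $\eta_i$ be the truncation of $\sqrt\rho\,\xi_i$ from Lemma 2.3. Then

$$M(Y)-M(B\varepsilon+F+\eta)\le\sum_i\mathbf 1\{Y_i=M(Y)\}\,|\sqrt\rho\,\xi_i-\eta_i|.$$

The $L^2$ norm of $\sqrt\rho\,\xi_i-\eta_i$ is at most $Ce^{-\rho/10}$. By the Cauchy–Schwarz inequality, conditionally on $\varepsilon$, the right side has expectation at most $Ce^{-\rho/10}Q\le Ce^{-\Lambda/20}$. Finally, apply Lemma 2.3 one coordinate at a time to replace $\eta$ by $\mathbf S_m$. ∎

**Proof of Theorem 1.2.** Take $f=0$, $\beta=0$, $\tau_1=1$ and $\Lambda=40\ln(n\ell)$. A matrix with $n$ rows always has $Q\le\sqrt n$. So Lemma 3.2 gives numbers $\rho_1,m\le C\ln(n\ell)\ln\ell$ such that every $\ell$-admissible $B$ with $n$ rows satisfies

$$E[M(B\varepsilon)]-C/\ell\le E[M(Bg+\sqrt{\rho_1}\,\xi)]\le E[M(B\varepsilon+\mathbf S_m)]+C/\ell.\tag{3.2}$$

Write $\mathcal E=\sqrt{\ln n/\ell}\,\ln(n\ell)\ln\ell$. If $B\in\{-1,1\}^{n\times\ell}$, then $(BB^{\mathsf T}+\rho_1I)/(\ell+\rho_1)\in\mathcal C_n$. Therefore

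$$2V(n,\ell)\le\kappa_n\sqrt{\ell+\rho_1}+C/\ell\le\kappa_n\sqrt\ell+C\mathcal E.$$

For the lower bound, take a sign matrix $B$ that is optimal for the horizon $2\ell$, with columns $v_1,v_1',\dots,v_\ell,v_\ell'$. Let $B'$ have the $2\ell$ columns $(v_j\pm v_j')/2$. Then $BB^{\mathsf T}=2B'B'^{\mathsf T}$.

The two columns of $B'$ with index $j$ contribute to $B'\varepsilon$ a uniformly chosen member of the list $v_j,-v_j,v_j',-v_j'$. Thus $B'\varepsilon+\mathbf S_m$ has the law of $B''\varepsilon$, for an independent random sign matrix $B''$ with $\ell+m$ columns. Apply (3.2), with $2\ell$ in place of $\ell$, first to $B$ and then to $B'$:

$$\begin{aligned}2V(n,2\ell)&\le E[M(Bg+\sqrt{\rho_1}\,\xi)]+C/\ell\\&\le\sqrt2\,E[M(B'g+\sqrt{\rho_1}\,\xi)]+C/\ell\\&\le2\sqrt2\,V(n,\ell+m)+C/\ell.\end{aligned}$$

By Lemma 2.1,

$$\frac{V(n,2\ell)}{\sqrt{2\ell}}\le\frac{V(n,\ell)}{\sqrt\ell}+\frac{C\sqrt{\ln n}\,\ln(n\ell)\ln\ell}\ell.$$

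Sum this over the horizons $\ell,2\ell,4\ell,\dots$. The errors add up to at most $C\mathcal E/\sqrt\ell$.

It remains to see that $\liminf_{\ell\to\infty}2V(n,\ell)/\sqrt\ell\ge\kappa_n$ for fixed $n$. Write a maximizer in the definition of $\kappa_n$ as $E[vv^{\mathsf T}]$ for a random sign vector $v$, and let the columns of $B$ be independent copies of $v$. The central limit theorem and the boundedness of second moments give $E[M(B\varepsilon)]/\sqrt\ell\to\kappa_n$. Hence $2V(n,\ell)\ge\kappa_n\sqrt\ell-C\mathcal E$. ∎

Let $B^\circ$ be the $n\times n\ell$ matrix whose rows are the indicators of $n$ disjoint sets of size $\ell$. Then $B^\circ\varepsilon$ has the law of $\mathbf S_\ell$, and the middle term of (3.2) equals $\mu_n\sqrt{\ell+\rho_1}$. With Lemma 2.1, this gives

$$|2G(n,\ell)-\mu_n\sqrt\ell\,|\le C\mathcal E.\tag{3.3}$$

## 4 Proving Theorem 1.1

For very large $n$, a complete passage to normal variables is too costly. We stop the interpolation early and apply Lemma 2.7 conditionally on the signs. Throughout this section $2\le n\le2^\ell$, and

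$$s=\sqrt{\ln n/\ell},\qquad L=\ln(1/s),\qquad N(x)=nP(S_\ell>x),\qquad x_*=\min\{x:N(x)\le1\}.$$

The error allowed in (1.2) is $CsL^2$.

**Lemma 4.1** *We have $c_n\le1+Cn^{-1/5}$.*

**Proof.** We may assume that $\theta=\sqrt{\ln n}\ge2$. If $Z$ attains $\kappa_n$, then

$$\kappa_n-\mu_n=\int_{-\infty}^\infty\big(\Phi(t)^n-P(M(Z)\le t)\big)\,dt.$$

The range $t<\theta$ contributes at most $(\theta+1)\Phi(\theta)^{n-1}\le(\theta+1)e^{-c\sqrt n/\theta}$. For $t\ge\theta$, put $K=n\Phi(-t)$ and $\delta=Cn^{-1/4}$. By Lemma 2.7, the integrand is at most $e^{-K}-e^{-(1+\delta)K}\le\delta\min\{1,K\}$. This range contributes at most $C\delta\sqrt{\ln n}$. Since $\mu_n\ge\mu_2>0$, the lemma follows. ∎

**Lemma 4.2** *There are constants $0<\alpha\le1/3$ and $n_0$ such that the following hold for $n\ge n_0$, $\lambda=\alpha s$ and $z\ge0$.*

*(i) $N(2\lambda\ell)\ge\sqrt n$, and $2\lambda\ell\le x_*\le\sqrt2\,s\ell$.*

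*(ii) $N(x+z)\le2e^{-\lambda z}N(x)$ for $x\ge\lambda\ell$.*

*(iii) $E\big(x_*-z-M(\mathbf S_\ell)\big)_+\le2e^{-\lambda z}/\lambda+2\ell e^{-\sqrt n}$.*

*(iv) If $1/n\le s\le1/4$, then $N(x_*-z)\le Ce^{5sz}$.*

**Proof.** Lemma 2.2 gives $N(2\lambda\ell)\ge nP(S_\ell\ge3\lambda\ell)\ge cn^{1-9C\alpha^2}$. This is at least $\sqrt n$ for small $\alpha$ and large $n$. Hoeffding's inequality gives $N(\sqrt2s\ell)\le1$ and $N(2s\ell)\le1/n$. This proves (i).

For attainable $y$,

$$\frac{P(S_\ell=y+2)}{P(S_\ell=y)}=\frac{\ell-y}{\ell+y+2}.\tag{4.1}$$

If $y\ge\lambda\ell$, this ratio is at most $e^{-2\lambda}$. So $N(x+2)\le e^{-2\lambda}N(x)$ for $x\ge\lambda\ell$. Iterating and using $e^{2\lambda}\le2$ proves (ii).

We have $P(M(\mathbf S_\ell)\le x)\le e^{-N(x)}$. For $-\ell\le x<\lambda\ell$, this is at most $e^{-\sqrt n}$. For $\lambda\ell\le x<x_*$, it is at most $1/N(x)\le2e^{-\lambda(x_*-x)}$, by (ii) and the fact that $N>1$ to the left of $x_*$. Integration proves (iii).

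Under the hypothesis of (iv), for $y\le2s\ell$ the reciprocal of (4.1) is at most $(1+4s)/(1-2s)\le e^{8s}$. Thus $N(x)\le e^{8s}N(x+2)+s$ for every $x$. Induction gives $N(x_*-2j)\le e^{9sj}$, which proves (iv). ∎

In the next three lemmas we assume that

$$s\le s_0\quad\text{and}\quad\ln n\ge AL,\qquad\text{where }A=512/\alpha^2.\tag{4.2}$$

Here $s_0$ is a sufficiently small absolute constant. The constants in these lemmas do not depend on it. Condition (4.2) implies

$$n\ge\max\{n_0,1/s\},\qquad\lambda^2\ell\ge512L,\qquad\ell\le n^{2/A}\ln n\le n^{1/5}.$$

Put

$$\theta=4\sqrt L,\qquad\tau_1=\frac{16\theta^2}{\lambda^2\ell}\in\Big[\frac1\ell,\frac12\Big],\qquad t_0=x_*-\frac{3L}\lambda\ge0.$$

Let $B$ attain the maximum in Lemma 2.1. Add a zero row, with index $0$, to both $B$ and $B^\circ$. Take $f=e_0/s$ and $\beta=st_0$, so that $F_0=t_0+g_0/s$. The new coordinate acts as a floor, which keeps most experts from competing for the maximum. We mark with a circle the quantities defined from $B^\circ$.

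**Lemma 4.3** *For $0\le\tau\le\tau_1$ and $1\le\rho\le s^{-2}$, both $Q$ and $Q^\circ$ are at most $e^{CL}$.*

**Proof.** The argument is the same for both matrices. Fix $i\ge1$, and put $a=\sqrt{1-\tau}$ and $S=(B\varepsilon)_i$. Given $\varepsilon$, the variable $Y_i-Y_0$ is normal, with mean $aS-t_0$ and variance $\tau\ell+2\rho+s^{-2}\le\nu:=CL/s^2$. Since $t_0-aS\ge a(t_0-S)$ and $a^2\ge1/2$,

$$\sqrt{P(Y_i\ge Y_0\mid\varepsilon)}\le\exp\Big(-\frac{(t_0-S)_+^2}{8\nu}\Big).$$

Let $\zeta>0$ be an independent variable with $P(\zeta>z)=e^{-z^2/(8\nu)}$ for $z\ge0$. The right side equals $P(S>t_0-\zeta\mid\varepsilon)$. By Lemma 4.2(iv),

$$Q\le1+E[N(t_0-\zeta)]\le1+Ce^{15L/\alpha}E[e^{5s\zeta}].$$

Finally, $5s\zeta\le\zeta^2/(16\nu)+100s^2\nu$ gives $E[e^{5s\zeta}]\le2e^{100s^2\nu}\le e^{CL}$. ∎

Choose $\Lambda$ to be a constant multiple of $L$, large enough that $e^{\Lambda/20}$ exceeds both $s^{-2}$ and the bound of Lemma 4.3. Both $\ln(\ell\tau_1)$ and $\beta\tau_1$ are at most $CL$. The parameters of Lemma 3.2 therefore satisfy

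$$J\le CL,\qquad\rho_1,m\le CL^2,\qquad Je^{-\Lambda/20}\le Cs.$$

For small $s_0$, we also have $L\ge1$, $2\rho_1\le s^{-2}$ and $2m\le1/s$. So Lemma 3.2 applies to both matrices. From now on, $Y,U,Y^\circ,U^\circ$ are evaluated at $(\tau_1,\rho_1)$. In particular,

$$2V(n,\ell)\le U+Cs.\tag{4.3}$$

**Lemma 4.4** *We have $U\le U^\circ+CsL$.*

**Proof.** Put $a=\sqrt{1-\tau_1}$ and $D=\sqrt{\tau_1\ell+\rho_1}$, so that $4\theta/\lambda\le D\le5\theta/\lambda$. For $i\ge1$, both $Y_i$ and $Y_i^\circ$ have the law of $aS_\ell+DZ$, with $Z$ an independent standard normal variable. Define

$$K(t)=nP(aS_\ell+DZ>t),\qquad\Delta(t)=P\big(\max_{i\ge1}Y_i^\circ\le t\big)-P\big(\max_{i\ge1}Y_i\le t\big).$$

Coordinate $0$ is independent of the others and has the same law in both models. Hence

$$U-U^\circ=\int_{-\infty}^\infty P(Y_0\le t)\,\Delta(t)\,dt.\tag{4.4}$$

Let $t_1=t_0-L/\lambda$. The normal variable $Y_0$ has mean $t_0\ge t_1+3L/s$ and standard deviation at most $2/s$. So the range $t<t_1$ contributes at most $E(t_1-Y_0)_+\le(2/s)e^{-L^2}\le Cs$ to (4.4).

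Now let $t\ge t_1$. Put $\theta_i=(t-a(B\varepsilon)_i)/D$ for $i\ge1$, and let $\mathcal B$ be the event that some $\theta_i$ is less than $\theta$. Note that

$$t-2\theta D\ge2\lambda\ell-164L/\lambda\ge\lambda\ell.$$

The union bound and Lemma 4.2(ii) give

$$P(\mathcal B)\le N\Big(\frac{t-\theta D}a\Big)\le2e^{-4\theta^2}N\Big(\frac{t-2\theta D}a\Big)\le\frac{2e^{-4\theta^2}}{\Phi(-2\theta)}K(t)\le2s^4K(t).$$

The last step uses $\Phi(-2\theta)\ge e^{-3\theta^2}$, which holds for $\theta\ge2$.

Outside $\mathcal B$, apply Lemma 2.7 conditionally on $\varepsilon$, with $\delta=Ce^{-\theta^2/4}=Cs^4$. Since $E\sum_i\Phi(-\theta_i)=K(t)$, Jensen's inequality gives

$$P\big(\max_{i\ge1}Y_i\le t\big)\ge E\exp\Big(-(1+\delta)\sum_i\Phi(-\theta_i)\Big)-P(\mathcal B)\ge e^{-(1+\delta)K(t)}-2s^4K(t).$$

The $Y_i^\circ$ are independent, so $P(\max_{i\ge1}Y_i^\circ\le t)\le e^{-K(t)}$. It follows that

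$$\Delta(t)\le\min\{Cs^4K(t),\,1/K(t)\}\le Cs^2\qquad(t\ge t_1).\tag{4.5}$$

By Lemma 4.2(ii) and (iv), $N(x_*+y)\le C(e^{-\lambda y}+e^{-5sy})$ for all real $y$. Since $s^2D^2\le CL$, we get, for $z\ge0$,

$$K(x_*+z)\le E\Big[N\Big(x_*+\frac{z-DZ}a\Big)\Big]\le e^{CL-\lambda z}.$$

We can therefore choose $t_2$ with $x_*\le t_2\le x_*+CL/s$ and $\int_{t_2}^\infty K\le Cs$. By (4.5), the range $t>t_2$ contributes at most $Cs$ to (4.4). The interval $[t_1,t_2]$ has length at most $CL/s$, so it contributes at most $CsL$. ∎

**Lemma 4.5** *We have $U^\circ\le2G(n,\ell)+CsL^2$.*

**Proof.** Every coordinate of $\mathbf S_m$ has absolute value at most $m$. The upper bound of Lemma 3.2 thus gives

$$U^\circ\le2G(n,\ell+m)+E\big(F_0+2m-M(\mathbf S_\ell)\big)_++Cs,$$

where $\mathbf S_\ell$ has $n$ coordinates. By Lemma 2.1, the first term is at most $2G(n,\ell)+CsL^2$. The second is at most

$$E\big(x_*-2L/\lambda-M(\mathbf S_\ell)\big)_++E\big(g_0/s+2m-L/\lambda\big)_+.$$

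By Lemma 4.2(iii), this is at most $2s^2/\lambda+2\ell e^{-\sqrt n}+s^{-1}E(g_0-2L)_+$. Since $\ell\le n$ and $1/n\le s$, each of these terms is at most $Cs$. ∎

**Proof of Theorem 1.1.** Suppose first that (4.2) holds. By (1.1), (4.3) and Lemmas 4.4 and 4.5,

$$0\le V(n,\ell)-G(n,\ell)\le CsL^2.$$

By Lemmas 2.1 and 4.1, $0\le(c_n-1)G(n,\ell)\le Cn^{-1/5}s\ell\le Cs$. This proves (1.2) in this case.

Suppose next that $s\le s_0$ and $\ln n<AL$. Then $\ell\le ALs^{-2}$, so $\ln(n\ell)\le CL$ and $\mathcal E\le CsL^2$. Since $c_n$ is bounded and $c_n\mu_n=\kappa_n$, inequality (1.2) follows from Theorem 1.2 and (3.3).

Finally, suppose that $s>s_0$. Since $s\le\sqrt{\ln2}$, the quantity $sL^2$ is bounded away from zero, and a constant error suffices. Here $\ell\le s_0^{-2}\ln n$. If $n<n_0$, then $\ell$ is bounded and there is nothing to prove. Otherwise, the union bound and Lemma 4.2(ii) and (iii) give

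$$2V(n,\ell)\le x_*+\int_{x_*}^\infty N(x)\,dx\le x_*+\frac2\lambda,\qquad2G(n,\ell)\ge x_*-\frac2\lambda-2\ell e^{-\sqrt n}.$$

Thus $0\le V-G\le C$. Also $(c_n-1)G\le Cn^{-1/5}\ell\le C$. This establishes (1.2) in all cases. ∎
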